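\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Mb}{\mathcal{M}_b}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\bm 1}
\newcommand{\dt}{\,{\rm d}t}

\begin{document}
\title{Optimal placement of weakly inhomogeneous inertia and primary control: an energy balance approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inertia and primary control are scarce in power grids with a large share of renewable generation, and their location matters. For the linearized swing equations of a lossless, connected, stable grid subjected to a power step at one bus, Pagnier and Jacquod showed how to redistribute either resource optimally, to first order about the homogeneous distribution. Their two placement theorems rank the buses by sensitivities computed from perturbed eigenvalues and eigenvectors. Here we deduce both theorems from one exact energy balance. No eigenvalue, eigenvector or trajectory is expanded, and the network spectrum may be degenerate. The calculation restores a factor missing from the damping sensitivity in their preprint, without which the placement is suboptimal on a three-bus grid. We also show that, when the sensitivities have no tie at their median and the inhomogeneity is small enough, each placement is the unique minimizer of the untruncated performance measure.
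\end{abstract}

\section{Introduction}

When a generator trips, rotating masses cover the missing power at first, and primary control then takes over. Both resources dwindle as converters replace synchronous machines, which raises the question of where a limited supply of them should go. Quadratic measures of the frequency transient turn this question into an optimization problem. Such measures can be evaluated mode by mode when damping is proportional to inertia~\cite{PM}. For general parameters, a gradient can be computed by solving one perturbed Lyapunov equation per bus~\cite[Theorem~6]{PBD}.

Pagnier and Jacquod~\cite{PJ} gave an explicit solution for weakly inhomogeneous grids. Their main results, Theorems~1 and~2 of Ref.~\cite{PJ}, concern the inertia at fixed damping ratio and the damping at fixed inertia.\footnote{Statement numbers, equation numbers and corrections refer to the arXiv preprint. We have not compared it with the journal version.} In each case the first-order optimum is found by sorting explicit sensitivities and reinforcing half of the buses at the expense of the other half. Nearly all the work lies in the sensitivities. For inertia, the eigenpairs of a weighted Laplacian are expanded, and the resulting double sums are shown to collapse. For damping, the eigenvalues and the left and right eigenvectors of a nonsymmetric matrix are expanded, and the perturbed trajectory is assembled, squared and integrated. Both calculations divide by eigenvalue differences. We are not aware of another proof of these theorems.

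In this article we replace both calculations by a single step. We multiply the equation of motion by the frequency deviations from the center of inertia and integrate over time. This gives the exact identity \eqref{eq:balance}. With a uniform damping ratio, the identity says that the performance measure is a quadratic function of the inertia shares of the buses. Otherwise, the additional integrals in it already carry the small parameter as a prefactor, so that they are needed only on the homogeneous grid. Each sensitivity then follows in a few lines.

Theorems~\ref{thm:inertia} and~\ref{thm:control} below contain the two theorems of Ref.~\cite{PJ}, with explicit sensitivities, in the first-order sense in which they are proved there. They also give exact optimality for small enough inhomogeneity, provided the sensitivities have no tie at the median. One correction is unavoidable. The second sum in Eq.~(46) of Ref.~\cite{PJ} must be multiplied by $4\gamma^2$, where $\gamma$ is the mean damping ratio. Without this factor the theorem on primary control is false.

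Several of our ingredients are known. Energy functions in the center-of-inertia frame are classical in transient stability analysis~\cite{APV}. The closest precedent for our argument is Theorem~3 of Poolla, Bolognani and D\"orfler~\cite{PBD}, where the mechanical energy solves the Lyapunov equation for the damping-weighted cost of an impulse. The overlap integral \eqref{eq:J} was obtained for nonzero modes by Paganini and Mallada~\cite[Proposition~2]{PM}. The median threshold in the sorting step is that of Ref.~\cite{PJ}. Our contribution is to extract both sensitivities of the inertia-weighted step response from the energy balance. Everything we use beyond elementary calculus and linear algebra is proved below.

We solve the homogeneous problem in Section~\ref{sec:hom} and derive the energy balance and the sensitivities in Section~\ref{sec:energy}. The placement theorems are proved in Section~\ref{sec:opt} and illustrated in Section~\ref{sec:example}. Conclusions are drawn in Section~\ref{sec:conclusion}, and a standard stability argument is written out in the Appendix.

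\section{Homogeneous case}\label{sec:hom}

We consider a lossless grid with $N\ge2$ buses, where the power injected at bus $b$ jumps by $\delta P\neq0$ at time $t=0$. The angle deviations $\bm\theta$ and the frequency deviations $\bm\omega=\dot{\bm\theta}$ obey the linearized swing equations
\begin{equation}\label{eq:swing}
\bm M\dot{\bm\omega}+\bm D\bm\omega=\delta P\,\bm e_b-\bm L\bm\theta\,,\qquad \bm\theta(0)=\bm\omega(0)=\bm 0\,.
\end{equation}
Here $\bm e_b$ is the $b$th coordinate vector, $\bm M={\rm diag}(m_i)$ and $\bm D={\rm diag}(d_i)$, with inertias $m_i>0$ and damping (primary control) parameters $d_i>0$. The damping ratios are $\gamma_i=d_i/m_i$.

Throughout, the Laplacian $\bm L$ is symmetric and positive semidefinite, with kernel spanned by $\one=(1,\dots,1)^\top$. This describes a connected grid at a stable operating point, as in Ref.~\cite{PJ}. The pseudoinverse $\bm L^\dagger$ satisfies $\bm L^\dagger\one=\bm 0$, and $\bm L\bm L^\dagger\bm x=\bm x$ for $\bm x\perp\one$.

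\subsection{Exact solution}

Let $m_i=m$ and $\gamma_i=\gamma$ for all $i$. Choose orthonormal eigenvectors $\bm u_k=(u_{ki})_i$ of $\bm L/m$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and $\bm u_1=\one/\sqrt N$. Define $h_k$ by
\begin{equation}\label{eq:h}
\ddot h_k+\gamma\dot h_k+\lambda_kh_k=0\,,\qquad h_k(0)=0\,,\quad\dot h_k(0)=1\,.
\end{equation}

\begin{proposition}[Homogeneous response]\label{prop:hom}
On the homogeneous grid,
\begin{equation}\label{eq:modes}
\bm\omega(t)=\frac{\delta P}{m}\sum_{k\ge1}u_{kb}\,h_k(t)\,\bm u_k\,.
\end{equation}
Moreover, for $k>1$ and $l\ge1$,
\begin{equation}\label{eq:J}
J_{kl}\equiv\int_0^\infty\! h_kh_l\dt=\frac{2\gamma}{(\lambda_k-\lambda_l)^2+2\gamma^2(\lambda_k+\lambda_l)}\,.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Both sides of \eqref{eq:modes} solve the time derivative of \eqref{eq:swing}, with initial value $\bm 0$ and initial slope $\delta P\bm e_b/m$. They are therefore equal.

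For $k>1$, $h_k$ and $\dot h_k$ decay exponentially, while $h_1=(1-e^{-\gamma t})/\gamma$ and $\dot h_1$ are bounded. Set $K=\int_0^\infty\dot h_k\dot h_l\dt$ and $W=\int_0^\infty\dot h_kh_l\dt=-\int_0^\infty h_k\dot h_l\dt$. Integrating the derivatives of $\dot h_kh_l$, $h_k\dot h_l$ and $\dot h_k\dot h_l$ with the help of \eqref{eq:h} gives, in this order,
\begin{gather*}
K=\lambda_kJ_{kl}+\gamma W\,,\qquad K=\lambda_lJ_{kl}-\gamma W\,,\\
1=2\gamma K+(\lambda_l-\lambda_k)W\,.
\end{gather*}
The first two relations yield $2K=(\lambda_k+\lambda_l)J_{kl}$ and $2\gamma W=(\lambda_l-\lambda_k)J_{kl}$. The third then becomes \eqref{eq:J}.
\end{IEEEproof}

\subsection{Performance measure}

For arbitrary $m_i,d_i>0$, we define the shares of inertia and of damping, and the frequencies relative to the center of inertia,
\begin{equation}
\pi_i=\frac{m_i}{\sum_jm_j}\,,\quad\sigma_i=\frac{d_i}{\sum_jd_j}\,,\quad\bm v=\bm\omega-(\bm\pi^\top\bm\omega)\one\,.
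\end{equation}
Note that $\bm v^\top\bm\pi=0$, or equivalently $\bm v^\top\bm M\one=0$. The performance measure of Ref.~\cite{PJ} therefore splits into contributions of the individual buses,
\begin{equation}\label{eq:measure}
\Mb\equiv\int_0^\infty\!\!\bm v^\top\bm M\bm v\dt=\sum_iI_i\,,\quad I_i\equiv\int_0^\infty\!\! m_iv_i\omega_i\dt\,.
\end{equation}
On the homogeneous grid, $\bm v$ is the sum \eqref{eq:modes} without its term $k=1$, and $I_i$ takes the value
\begin{equation}\label{eq:I0}
I_i^{(0)}=\frac{\delta P^2}{m}\sum_{k>1}\sum_{l\ge1}u_{ki}u_{kb}\,u_{li}u_{lb}\,J_{kl}\,.
\end{equation}

\section{Energy balance}\label{sec:energy}

We now turn to inhomogeneous grids. Instead of solving \eqref{eq:swing}, we compare the energies at the two ends of the trajectory.

\begin{proposition}[Relaxation]\label{prop:relax}
For all $m_i,d_i>0$, one has $\bm v\to\bm 0$ and $\bm L\bm\theta\to\delta P(\bm e_b-\bm\sigma)$ as $t\to\infty$. The integrals $I_i$ converge and are smooth functions of the parameters $m_j,d_j>0$.
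\end{proposition}

This is the usual stability of a damped network, and we prove it in the Appendix. The key step is the next statement, in which $Q(\bm x)\equiv\bm x^\top\bm L^\dagger\bm x$.

\begin{proposition}[Energy balance]\label{prop:balance}
For all $m_i,d_i>0$,
\begin{equation}\label{eq:balance}
\sum_i\gamma_iI_i=\frac{\delta P^2}{2}\big[Q(\bm e_b-\bm\pi)-Q(\bm\sigma-\bm\pi)\big]\,.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\bm y=\bm L\bm\theta-\delta P(\bm e_b-\bm\pi)$. Then $\bm y\perp\one$, $\dot{\bm y}=\bm L\bm v$, and \eqref{eq:swing} reads
\[
\bm M\dot{\bm\omega}+\bm D\bm\omega+\bm y=\delta P\,\bm\pi\,.
\]
Multiply by $\bm v^\top$. Since $\bm v^\top\bm\pi=0$, $\bm v^\top\bm M\dot{\bm\omega}=\bm v^\top\bm M\dot{\bm v}$ and $\bm v^\top\bm y=\dot{\bm y}^\top\bm L^\dagger\bm y$, we obtain
\[
\bm v^\top\bm D\bm\omega=-\frac12\frac{\rm d}{{\rm d}t}\big[\bm v^\top\bm M\bm v+Q(\bm y)\big]\,.
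\]
Integrate over $t\ge0$. The left-hand side gives $\sum_i\gamma_iI_i$. By Proposition~\ref{prop:relax} and the initial conditions, $\bm v$ vanishes at both ends, while $\bm y$ goes from $-\delta P(\bm e_b-\bm\pi)$ to $-\delta P(\bm\sigma-\bm\pi)$.
\end{IEEEproof}

\subsection{Inhomogeneous inertia}

\begin{assumption}\label{ass:inertia}
The parameters are $m_i=m(1+\mu r_i)$ and $d_i=\gamma m_i$, with $0<\mu<1$ and $\bm r\in[-1,1]^N$.
\end{assumption}

\begin{proposition}\label{prop:rho}
Under Assumption~\ref{ass:inertia},
\begin{equation}\label{eq:exact}
\Mb=\frac{\delta P^2}{2\gamma}\,Q(\bm e_b-\bm\pi)\,,
\end{equation}
and the sensitivities $\rho_i\equiv\partial\Mb/\partial r_i|_{\bm r=\bm 0}$ are
\begin{equation}\label{eq:rho}
\rho_i=-\frac{\mu\,\delta P^2}{\gamma N}L^\dagger_{bi}=-\frac{\mu\,\delta P^2}{\gamma N}\sum_{k>1}\frac{u_{kb}u_{ki}}{m\lambda_k}\,.
\end{equation}
\end{proposition}

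\begin{IEEEproof}
Here $\gamma_i=\gamma$ and $\bm\sigma=\bm\pi$, so \eqref{eq:balance} is \eqref{eq:exact}. Because $\bm L^\dagger\one=\bm 0$, the argument of $Q$ may be replaced by $\bm e_b-\mu\bm r/(N+\mu\sum_jr_j)$. Differentiating at $\bm r=\bm 0$ gives \eqref{eq:rho}.
\end{IEEEproof}

The numbers $m\lambda_k$ are the eigenvalues of $\bm L$, so \eqref{eq:rho} is Eq.~(32) of Ref.~\cite{PJ}.

\subsection{Inhomogeneous damping ratios}

\begin{assumption}\label{ass:damping}
The parameters are $m_i=m$ and $d_i=m\gamma(1+ga_i)$, with $0<g<1$ and $\bm a\in[-1,1]^N$.
\end{assumption}

\begin{proposition}\label{prop:alpha}
Under Assumption~\ref{ass:damping}, the sensitivities $\alpha_i\equiv\partial\Mb/\partial a_i|_{\bm a=\bm 0}$ are
\begin{equation}\label{eq:alpha}
\alpha_i=-gI_i^{(0)}=-\frac{g\,\delta P^2}{2\gamma m}\big(S_i+4\gamma^2T_i\big)\,,
\end{equation}
where
\begin{align*}
S_i&=\sum_{k>1}\frac{u_{ki}^2u_{kb}^2}{\lambda_k}\,,\\
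T_i&=\sum_{k>1}\sum_{l\ne k}\frac{u_{ki}u_{kb}\,u_{li}u_{lb}}{(\lambda_k-\lambda_l)^2+2\gamma^2(\lambda_k+\lambda_l)}\,.
\end{align*}
\end{proposition}

\begin{IEEEproof}
With $\gamma_j=\gamma(1+ga_j)$, the balance \eqref{eq:balance} reads
\[
\Mb=\frac{\delta P^2}{2\gamma}\big[Q(\bm e_b-\bm\pi)-Q(\bm\sigma-\bm\pi)\big]-g\sum_ja_jI_j\,.
\]
The bracket has zero gradient at $\bm a=\bm 0$, because $\bm\pi$ is constant, $Q$ is quadratic and $\bm\sigma=\bm\pi$ at that point. The $I_j$ are smooth, so the product rule gives $\alpha_i=-gI_i^{(0)}$. Inserting \eqref{eq:J} in \eqref{eq:I0} and separating the terms $l=k$ gives the second equality.
\end{IEEEproof}

\begin{remark}\label{rmk:factor}
Equation~(46) of Ref.~\cite{PJ} has $S_i+T_i$ in place of $S_i+4\gamma^2T_i$. Some factor is required on dimensional grounds, since $\lambda_k$ has the units of $\gamma^2$. As a cross-check, the perturbed trajectory in Eq.~(45) of that paper agrees with \eqref{eq:alpha}. Its mode-coupling term has the time dependence $\gamma(\dot h_k-\dot h_l)/(\lambda_k-\lambda_l)$, whose integral against $2h_k$ is $2\gamma W/(\lambda_k-\lambda_l)=-J_{kl}$. The factor is thus lost only after that equation.
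\end{remark}

\section{Optimal placement}\label{sec:opt}

Keeping the total resources fixed restricts $\bm r$ or $\bm a$ to
\[
\K=\Big\{\bm x\in[-1,1]^N:\ \sum_ix_i=0\Big\}\,.
\]
Given numbers $c_1,\dots,c_N$, a \emph{sorted placement} $\bm x^*\in\K$ is constructed as follows.
\begin{enumerate}
\item Rank the buses by increasing $c_i$, breaking ties arbitrarily.
\item Put $x_i^*=1$ on the first $\lfloor N/2\rfloor$ buses and $x_i^*=-1$ on the last $\lfloor N/2\rfloor$.
\item If $N$ is odd, put $x_i^*=0$ on the middle bus.
\end{enumerate}
Thus
\begin{equation}\label{eq:order}
c_i\le c_j\quad\text{whenever}\quad x_i^*>x_j^*\,.
\end{equation}
We say that there is \emph{no tie at the median} if all the inequalities $c_i\le c_j$ in \eqref{eq:order} are strict. In the two theorems, $\bm L$, $m$, $\gamma$, $b$ and $\delta P$ are fixed, and the constants may depend on them.

\begin{theorem}[Inertia]\label{thm:inertia}
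Under Assumption~\ref{ass:inertia}, let $\bm r^*$ be a sorted placement for the sensitivities $\rho_i$ in \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] The placement $m_i=m(1+\mu r_i^*)$, $d_i=\gamma m_i$ minimizes $\Mb$ to first order in $\mu$. That is, $\bm r^*$ minimizes $\sum_i\rho_ir_i$ on $\K$, and $\Mb(\bm r^*)=\min_\K\Mb+\mathcal O(\mu^2)$ as $\mu\to0$.
\item[(b)] If there is no tie at the median, then $\bm r^*$ is the unique minimizer of $\Mb$ on $\K$ for all sufficiently small $\mu$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Primary control]\label{thm:control}
Under Assumption~\ref{ass:damping}, let $\bm a^*$ be a sorted placement for the sensitivities $\alpha_i$ in \eqref{eq:alpha}.
\begin{enumerate}
\item[(a)] The placement $d_i=m\gamma(1+ga_i^*)$ minimizes $\Mb$ to first order in $g$. That is, $\bm a^*$ minimizes $\sum_i\alpha_ia_i$ on $\K$, and $\Mb(\bm a^*)=\min_\K\Mb+\mathcal O(g^2)$ as $g\to0$.
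\item[(b)] If there is no tie at the median, then $\bm a^*$ is the unique minimizer of $\Mb$ on $\K$ for all sufficiently small $g$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of both theorems]
Let $\bm c$ satisfy \eqref{eq:order}, and let $\bar c$ be the median of its entries (the mean of the two middle ones if $N$ is even). For every $\bm x\in\K$,
\begin{equation}\label{eq:median}
\bm c^\top(\bm x-\bm x^*)=\sum_i(c_i-\bar c)(x_i-x_i^*)\ge0\,.
\end{equation}
Indeed, both factors are nonpositive where $x_i^*=1$, both are nonnegative where $x_i^*=-1$, and $c_i=\bar c$ where $x_i^*=0$.

Let $(\epsilon,\bm x)$ stand for $(\mu,\bm r)$ or $(g,\bm a)$. By Proposition~\ref{prop:relax}, $\Mb=F(\epsilon\bm x)$, where $F$ is smooth on $(-1,1)^N$ and does not depend on $\epsilon$. By Proposition~\ref{prop:rho} or~\ref{prop:alpha}, the vector being sorted is $\bm c=\epsilon\nabla F(\bm 0)$. Taylor's formula gives $\Mb=F(\bm 0)+\bm c^\top\bm x+\mathcal O(\epsilon^2)$ uniformly on $\K$, and \eqref{eq:median} proves~(a).

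For~(b), let $\bm x\in\K$ differ from $\bm x^*$. By the mean value theorem,
\[
F(\epsilon\bm x)-F(\epsilon\bm x^*)=\epsilon\,\nabla F(\bm\zeta)^\top(\bm x-\bm x^*)
\]
for some $\bm\zeta\in\epsilon\K$. The vector $\nabla F(\bm 0)$ satisfies \eqref{eq:order} strictly. By continuity, so does $\nabla F$ throughout $\epsilon\K$ when $\epsilon$ is small. Apply \eqref{eq:median} to $\bm c=\nabla F(\bm\zeta)$. The vectors $\bm x$ and $\bm x^*$ have the same sum and hence differ on at least two buses, whereas $c_i=\bar c$ on at most one. The inequality is therefore strict.
\end{IEEEproof}

\begin{remark}
Parts~(a) give Theorems~1 and~2 of Ref.~\cite{PJ}, where $\delta m=\mu m$ and $\delta\gamma=g\gamma$, and whose proof solves the same linear program on $\K$. Besides the factor of Remark~\ref{rmk:factor}, we have corrected two evident misprints in the second theorem: the derivative is taken with respect to $a_i$, and the last $\lfloor N/2\rfloor$ buses receive $a_i=-1$.
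\end{remark}

\section{Numerical illustrations}\label{sec:example}

Two examples, which can be checked by hand, show that the corrected factor and the condition on ties are needed. In both we take $N=3$, $b=1$, $m=\gamma=\delta P=1$ and lines of unit weight.

Consider first the path $1-2-3$. Its eigenvalues are $0,1,3$, and the corresponding vectors $(u_{ki}u_{kb})_i$ are $(1,1,1)/3$, $(1,0,-1)/2$ and $(1,-2,1)/6$. The denominators in $T_i$ are $3$, $15$ and $12$ for the pairs of modes $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Hence
\[
\bm S=\frac{(280,\,40,\,280)}{1080}\,,\qquad\bm T=\frac{(79,\,-8,\,-71)}{1080}\,.
\]
Since $\bm S+4\bm T=(596,8,-4)/1080$, Theorem~\ref{thm:control} selects $\bm a^*=(1,0,-1)$. The uncorrected combination $\bm S+\bm T=(359,32,209)/1080$ selects $(1,-1,0)$ instead. This raises $\Mb$ by $\alpha_3-\alpha_2+\mathcal O(g^2)=g/180+\mathcal O(g^2)$, so it is suboptimal already at first order.

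Consider next the triangle, for which $Q(\bm x)=|\bm x|^2/3$ when $\bm x\perp\one$. For $\bm r\in\K$, \eqref{eq:exact} gives
\[
\Mb=\frac19-\frac{\mu r_1}{9}+\frac{\mu^2|\bm r|^2}{54}\,.
\]
Buses $2$ and $3$ are tied. For every $\mu$, the sorted placements $(1,0,-1)$ and $(1,-1,0)$ cost $\mu^2/108$ more than $(1,-\frac12,-\frac12)$. Without a condition on ties, the error $\mathcal O(\mu^2)$ in Theorem~\ref{thm:inertia}(a) therefore cannot be improved.

\section{Conclusion}\label{sec:conclusion}

Both first-order placement rules of Ref.~\cite{PJ} follow from the energy balance \eqref{eq:balance} and the response of the homogeneous grid. The balance also explains the two rankings. Inertia goes to the buses with the largest entries in column $b$ of $\bm L^\dagger$. Primary control goes to the buses with the largest contributions $I_i^{(0)}$ to the unperturbed measure. We have not addressed the simultaneous optimization of inertia and damping ratios, which is the subject of Conjecture~1 in Ref.~\cite{PJ}. Since \eqref{eq:balance} holds for all positive parameters, it may be useful there as well.

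\appendices
\section{}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:relax}]
Set $\omega_\infty=\delta P/\sum_jd_j$, $\bm w=\bm\omega-\omega_\infty\one$ and $\bm f=\bm L\bm\theta-\delta P(\bm e_b-\bm\sigma)$. Then \eqref{eq:swing} gives
\[
\bm M\dot{\bm w}=-\bm D\bm w-\bm f\,,\qquad\dot{\bm f}=\bm L\bm w\,.
\]
We write this as $\dot{\bm z}=\bm H\bm z$ for $\bm z=(\bm w,\bm f)\in\mathbb R^N\times\one^\perp$. Let $(\bm p,\bm q)$ be a complex eigenvector of $\bm H$ with eigenvalue $s$, so that $s\bm M\bm p=-\bm D\bm p-\bm q$ and $s\bm q=\bm L\bm p$. Then $\bm p\ne\bm 0$, since otherwise $\bm q=\bm 0$ too. With ${}^{\sf H}$ denoting the conjugate transpose,
\[
s\,\big(\bm p^{\sf H}\bm M\bm p+\bm q^{\sf H}\bm L^\dagger\bm q\big)=-\bm p^{\sf H}\bm D\bm p+\big(\bm q^{\sf H}\bm p-\bm p^{\sf H}\bm q\big)\,.
\]
The last bracket is purely imaginary, so ${\rm Re}\,s<0$. Hence $\bm z\to\bm 0$ exponentially. As $\bm v=\bm w-(\bm\pi^\top\bm w)\one$, both limits follow.

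Integrating the derivatives of $\bm z$ and $\bm z\bm z^\top$ shows that $\bm Z=\int_0^\infty\bm z\dt$ and $\bm X=\int_0^\infty\bm z\bm z^\top\dt$ satisfy
\[
\bm H\bm Z=-\bm z(0)\,,\qquad\bm H\bm X+\bm X\bm H^\top=-\bm z(0)\bm z(0)^\top,
\]
in any fixed basis of $\mathbb R^N\times\one^\perp$. These linear systems are nonsingular, because neither an eigenvalue of $\bm H$ nor a sum of two eigenvalues vanishes. Their coefficients are smooth in $m_j,d_j$, and by Cramer's rule so are $\bm Z$ and $\bm X$. Finally, $I_i=\int_0^\infty m_i(w_i-\bm\pi^\top\bm w)(w_i+\omega_\infty)\dt$ is a linear combination of the entries of $\bm Z$ and $\bm X$ with smooth coefficients.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{PM}
F.~Paganini and E.~Mallada, ``Global performance metrics for synchronization of heterogeneously rated power systems: The role of machine models and inertia,'' in \emph{55th Annual Allerton Conference on Communication, Control, and Computing}, 2017, pp.~324--331; arXiv:1710.07195.

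\bibitem{PBD}
B.~K. Poolla, S.~Bolognani, and F.~D\"orfler, ``Optimal placement of virtual inertia in power grids,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~12, pp.~6209--6220, 2017. Theorem numbers are those of arXiv:1510.01497.

\bibitem{PJ}
L.~Pagnier and P.~Jacquod, ``Optimal placement of inertia and primary control: a matrix perturbation theory approach,'' arXiv:1906.06922, 2019. Journal version in \emph{IEEE Access}, 2019.

\bibitem{APV}
T.~Athay, R.~Podmore, and S.~Virmani, ``A practical method for the direct analysis of transient stability,'' \emph{IEEE Transactions on Power Apparatus and Systems}, vol.~PAS-98, no.~2, pp.~573--584, 1979.

\end{thebibliography}
\end{document}
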